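# Optimal Knowledge Removal in Sampling-based Bayesian Inference without the Retained Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion request obliges the owner of a Bayesian model to turn draws from one posterior into draws from another, often without the remaining data. For $N$ records of which $m$ are deleted, Fu, He and Tao (2022) translate every draw by an influence function. Their Kullback–Leibler (KL) error is $O(m^4/N^3)$ plus the error of a locally best translation, and the latter grows with the dimension $d$. We give two algorithms for each order $k\ge0$, for potentials with $k+3$ derivatives. The first edits a recorded Langevin chain and has total error $O(m^{2k+4}/N^{2k+3})$ in every dimension. The second applies one map to draws from any sampler, needs no global convexity, and has error $O\big(\frac{m^2}{N}(\frac dN+\frac{m^2}{N^2})^{k+1}\big)$. Both bounds extend to Rényi divergences in both directions. Over polynomial ranges of $m$ and $d$, matching lower bounds show that each rate is optimal in its access model, for any polynomial amount of storage.

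## 1 Introduction

Data protection laws allow people to withdraw their records from a trained model. An operator who no longer holds the other records cannot comply by retraining. If the model consists of Markov chain Monte Carlo (MCMC) draws from the posterior $p_S$, these draws must be edited to resemble draws from $p_{S-S'}$, where $S'$ is the deleted set.

Fu, He and Tao (2022) add the same vector, an MCMC influence function, to every draw. With $N=|S|$ and $m=|S'|$, their Theorem 2 bounds the resulting KL divergence by
$$\mathrm{KL}\big(p_S(\cdot-\delta)\,\|\,p_{S-S'}\big)+O(m^4/N^3),$$
where $\delta$ is a locally optimal translation. The first term, which we call the *shift floor*, is not estimated there. It has order $dm^2/N^2$ even in a Gaussian model (Section 5), so a better translation cannot remove it. The second term limits the guarantee to about $N^{3/4}$ deletions.

We remove both limits by letting the correction depend on the draw. Constants are omitted below.

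| Method | KL error | Deletions at constant error |
|---|---|---|
| Translation, on a Gaussian model | $\frac{dm^2}{N^2}+\frac{m^4}{N^3}$ | $\min\{N^{3/4},N/\sqrt d\}$ |
| Replay of order $k$ | $\frac{m^{2k+4}}{N^{2k+3}}$ | $N^{1-\frac1{2k+4}}$ |
| Transport of order $k$ | $\frac{m^2}{N}\big(\frac dN+\frac{m^2}{N^2}\big)^{k+1}$ | $\min\{N^{1-\frac1{2k+4}},\sqrt N(N/d)^{\frac{k+1}2}\}$ |

The paper makes three contributions.

1. Replay has no floor and does not assume that the sampler is exact. At $k=0$ its *entire* error is $O(m^4/N^3)$, with the same order of smoothness as in Fu et al.
2. Transport keeps the form of their algorithm, one map shared by all draws. Each additional order multiplies the error bound by $d/N+m^2/N^2$.
3. Both rates are optimal for polynomial storage. In particular, a dependence on $d$ is unavoidable when a draw is edited using a deterministic summary of the data, and avoidable when the sampler's own path is recorded.

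Our hypotheses are pointwise, whereas those of Fu et al. concern posterior averages. Neither set implies the other.

## 2 Related Works

**Markov chain Monte Carlo.** Posterior draws have been adapted to a smaller dataset by reweighting (Nguyen et al., 2022) and by transformation followed by reweighting (Chang et al., 2024). Polynomial transport for Bayesian inference is due to El Moselhy and Marzouk (2012).

The construction closest to our transport is that of Katsevich and Katsevich (2026). They map a Gaussian to a concentrated posterior by polynomial changes of variables, with total variation error of order $d^{\ell+1}/N^\ell$. Applied to $p_{S-S'}$, it needs derivatives at the new mode, and its error does not shrink with $m$. We also cancel Taylor terms by a change of variables, but we map one posterior to the other using only derivatives at the old mode.

**Machine unlearning.** Newton updates with stored Hessians certify point estimates after noise is added (Guo et al., 2020; Sekhari et al., 2021). Higher-order expansions in the data weights appear in Giordano et al. (2019) and Gunn (2026). Correcting a stored optimization path with Hessians is the idea of Wu et al. (2020) and Qiao et al. (2024). Our replay carries that idea to samplers and to all orders, and adds no noise.

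Chien et al. (2024) and Doikov and Koloskova (2026) reach arbitrary accuracy, but revisit the retained data. Regehr et al. (2026) study minimax utility in convex optimization. Cherapanamjeri et al. (2025) and Radić et al. (2026) prove memory lower bounds for other learners. We know of no earlier matching upper and lower bounds on the KL error of posterior unlearning without the retained data.

## 3 Preliminaries

The parameter lies in $\Theta\subseteq\mathbb R^d$. For a dataset $S$ of size $N$ and a request $S'\subset S$ of size at most $m$, with $m\ge1$, put
$$U(\theta)=-\log p(\theta)-\sum_{z\in S}\log p(z|\theta),\qquad G(\theta)=-\sum_{z\in S'}\log p(z|\theta),\qquad U'=U-G .$$
Thus $p_S\propto e^{-U}$ and $p_{S-S'}\propto e^{-U'}$. We write
$$\eta=m/N,\qquad \varrho^2=d/N+\eta^2 .$$
Vectors carry the Euclidean norm $|\cdot|$. Matrices and derivative tensors carry the operator norm $\|\cdot\|$.

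For closed convex $\Theta$ with Euclidean projection $\Pi$, the Langevin sampler is
$$X_{t+1}=\Pi\big(X_t-h\nabla U(X_t)+\sqrt{2h}\,W_t\big),\qquad 0\le t<T. \tag{1}$$
The $W_t$ are independent standard Gaussians, and $X_0$ is independent of them and of the data. The law of $X_T$ is $\hat p_S$. Running (1) with $U'$ gives $\hat p_{S-S'}$.

## 4 Higher-Order MCMC Unlearning Algorithms

### 4.1 $\varepsilon$-Knowledge Removal for Bayesian Inference

Let $D_\alpha$ be the Rényi divergence, with $D_1=\mathrm{KL}$, and let $\mathsf D_\alpha(P,Q)=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}$.

**Definition 1.** An algorithm performs *$(\alpha,\varepsilon)$-knowledge removal* if its output law is within $\mathsf D_\alpha$-divergence $\varepsilon$ of the law obtained by inference on $S-S'$.

For any $\alpha\ge1$ this implies $\varepsilon$-knowledge removal in the sense of Fu et al. The request is fixed independently of the sampler's randomness. The guarantee covers the released draw and not the operator's stored state.

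To discuss optimality we specify what an algorithm may use.

**Definition 2.** A *record-based* algorithm receives:

- the loss functions of the deleted records;
- the mode of $p_S$ and all derivatives of $U$ there;
- a pair $(M,\theta)$, generated from $S$ in any way before the request, where $M$ is a bit string and $\mathrm{KL}(\mathrm{Law}(\theta)\|p_S)\le1$.

Its output is any randomized function of these inputs. Its *memory* is the largest expected length of $M$ over datasets. It is *summary-based* if $M$ is a deterministic function of $S$ and $\theta\sim p_S$.

### 4.2 Methodology

Fix an integer $k\ge0$. The first algorithm reruns the chain, replacing the unavailable gradient by its Taylor expansion around the original path.

**Algorithm 1 (replay).** During training, store $X_t$, $W_t$ and $\nabla^jU(X_t)$ for $1\le j\le k+2$. On a request, set $Y_0=X_0$, iterate
$$Y_{t+1}=\Pi\big(Y_t-h\,b_t(Y_t)+\sqrt{2h}\,W_t\big),\qquad b_t(y)=\sum_{j=0}^{k+1}\frac{\nabla^{j+1}U(X_t)[(y-X_t)^{\otimes j}]}{j!}-\nabla G(y),$$
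and release $Y_T$.

Each step uses $O(d^{k+2})$ stored numbers and operations, and one gradient of $G$.

The second algorithm needs no record of the sampler. Translate the mode of $p_S$ to the origin, and put
$$u=\frac{U-U(0)}N,\qquad g=\frac{G-G(0)}m,\qquad H=\nabla^2u(0).$$
For a vector field $\psi$ define the *residual*
$$r[\psi;u,g](\theta)=u(\theta+\psi(\theta))-u(\theta)-\eta\, g(\theta+\psi(\theta))-\tfrac1N\log\det(I+\nabla\psi(\theta)). \tag{2}$$
An orientation-preserving diffeomorphism $\mathrm{id}+\psi$ of $\Theta$ carries $p_S$ to $p_{S-S'}$ exactly when the residual is constant. We therefore cancel its low-order Taylor coefficients.

Let $\mathcal P$ be the polynomials of degree at most $k+1$ that vanish at $0$. Let $\mathcal TF\in\mathcal P$ consist of the Taylor terms of $F$ at $0$ of degrees $1,\dots,k+1$. Let $\hat u$ and $\hat g$ be the Taylor polynomials of $u$ and $g$ at $0$, of orders $k+2$ and $k+1$. For $f\in\mathcal P$ set
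$$\psi_f(\theta)=H^{-1}\!\int_0^1\nabla f(s\theta)\,ds,\qquad \mathcal Lf=\mathcal T\langle\nabla\hat u,\psi_f\rangle,\qquad \mathcal E(f)=\mathcal T\,r[\psi_f;\hat u,\hat g].$$

**Definition 3 (influence polynomial).** Put $f_0=0$ and $f_{i+1}=f_i-\mathcal L^{-1}\mathcal E(f_i)$. The influence polynomial of order $k$ is $\psi=\psi_{f_{k+1}}$. It has degree at most $k$.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $|\theta|\le\frac12$ and to $0$ for $|\theta|\ge\frac34$. Its radial profile does not depend on $d$.

**Algorithm 2 (transport).** Store the mode and $\hat u$. On a request, compute $\psi$ and replace each draw $\theta$ by $\Phi(\theta)=\theta+\chi(\theta)\psi(\theta)$.

This algorithm is summary-based, with empty $M$. It stores $O(d^{k+2})$ numbers and finds $\psi$ from $\hat u,\hat g$ in time $d^{O(k+1)}$. Each draw then costs $O(d^{k+1})$ operations.

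**Remark 1.** For $k=0$ we get $\psi=\nabla^2U(0)^{-1}\nabla G(0)$. This is the translation of Fu et al., with values at the mode in place of posterior averages.

### 4.3 Knowledge Removal Analysis

Fix $0<\mu\le L$. Replay uses Assumption 1, and transport uses Assumptions 2 and 3. Let $\mathbb B$ be the closed unit ball around the mode.

**Assumption 1 (strong convexity).** $\Theta$ is closed and convex. On $\Theta$,
$$\mu NI\preceq\nabla^2U'\preceq LNI,\qquad |\nabla G|\le Lm,\qquad \|\nabla^jU\|\le LN\quad(2\le j\le k+3).$$

**Assumption 2 (dominant mode).** $\Theta$ is a measurable set containing $\mathbb B$. On $\Theta$ we have $u(\theta)\ge\mu\min\{|\theta|^2,|\theta|\}$, and on $\Theta\setminus\mathbb B$ we have $|g|\le Lu$.

**Assumption 3 (local smoothness).** On $\mathbb B$, $\|\nabla^ju\|\le L$ for $2\le j\le k+3$, and $\|\nabla^jg\|\le L$ for $1\le j\le k+2$.

All these derivatives are assumed continuous. Assumptions 2 and 3 allow non-convex potentials with other local modes. In Theorems 1 and 3, the constants $c,C>0$ depend only on $k,\mu,L$.

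We first measure the accuracy of the influence polynomial.

**Theorem 1.** Under Assumptions 2 and 3, if $\varrho\le c$, then $\psi$ is well defined. The map $\Phi$ is a diffeomorphism of $\mathbb R^d$ that preserves $\Theta$. The residual $r=r[\chi\psi;u,g]$ equals $-\eta g$ outside $\mathbb B$, and
$$|r|+|\nabla r|+\|\nabla^2r\|\le C\eta\ \text{ on }\mathbb B,\qquad |\nabla r(\theta)|\le C\eta(|\theta|+\varrho)^{k+1}\ \text{ for }|\theta|\le\tfrac12 .$$

The proof is in Appendix A.1. The next two theorems are the removal guarantees.

**Theorem 2 (replay).** Suppose Assumption 1 holds, $0<h\le1/(LN)$ and $m\le\mu^2N/(4L^2)$. For every $d$, every $T\ge1$ and every $\alpha\ge1$,
$$\mathsf D_\alpha\big(\mathrm{Law}(Y_T),\hat p_{S-S'}\big)\le\frac{2\alpha L^2}{\mu\,((k+2)!)^2}\Big(\frac{2L}{\mu}\Big)^{2k+4}\frac{m^{2k+4}}{N^{2k+3}} .$$

**Proof sketch.** The replayed path stays within $O(\eta)$ of the recorded path, so its drift is wrong by $O(N\eta^{k+2})$. A change of measure during the last relaxation time absorbs all accumulated error. See Appendix A.2.

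**Theorem 3 (transport).** Suppose Assumptions 2 and 3 hold. If $\alpha\ge1$, $d\le cN$ and $\alpha m\le cN$, then
$$\mathsf D_\alpha\big(\Phi_\#p_S,\;p_{S-S'}\big)\le C\alpha\,\frac{m^2}{N}\Big(\frac dN+\frac{m^2}{N^2}\Big)^{k+1}.$$

**Proof sketch.** Both divergences are controlled by the variance of $Nr$ under exponential tilts of $p_S$. These tilts concentrate at radius $O(\varrho)$, where Theorem 1 and a Poincaré inequality bound the variance. See Appendix A.3.

Neither rate can be improved by more computation or by polynomially more storage.

**Theorem 4 (optimality).** Fix $k\ge0$, $A\ge1$ and $0<\tau<\frac14$. There are $c,N_0>0$, depending only on these numbers, such that the following holds whenever $N\ge N_0$, $d\ge N^\tau$ and $1\le m\le N^{1-\tau}$.

(a) If $m\ge N^{1/2+\tau}$, every record-based algorithm with memory $N^A$ has, on some pair $(S,S')$, an output law $Q$ with
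$$\mathrm{TV}(Q,p_{S-S'})^2\ge c\min\Big\{1,\frac{m^{2k+4}}{N^{2k+3}}\Big\}.$$

(b) If $d\le N$, every summary-based algorithm with memory $N^A$ has, on some pair $(S,S')$, an output law $Q$ with
$$\mathrm{KL}(Q\|p_{S-S'})\ge c\min\Big\{1,\frac{m^2}{N}\Big(\frac dN+\frac{m^2}{N^2}\Big)^{k+1}\Big\}.$$

The pairs satisfy Assumptions 1–3 with $\Theta=\mathbb R^d$, $\mu=\frac14$ and $L=4$.

The proof is in Appendix A.4. Part (b) matches Theorem 3, and part (a) matches Theorem 2 in the following sense.

**Remark 2.** When $\Theta=\mathbb R^d$, the noise cancels from the recursion for $Y_t-X_t$. It therefore suffices to keep $X_T$ exactly and to round the other $X_t$ and the tensors to precision $(Nd)^{-O(k+1)}$. This at most doubles the bound on the drift error in Appendix A.2, which costs a factor $4$ in Theorem 2.

On the pairs of Theorem 4, take $d$ polynomial in $N$ and $X_0\sim\mathcal N(0,I/N)$. Polynomially many steps then bring $\hat p_S$ and $\hat p_{S-S'}$ within KL divergence $N^{-k-2}$ of the posteriors (Vempala and Wibisono, 2019, Theorem 1). So replay is record-based with polynomial memory, and the sampler's error is negligible against the bound in (a).

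**Remark 3.** Theorem 4 is a worst-case statement over smooth losses, and its retained losses have long descriptions. It says nothing about a particular model whose entire dataset fits in the allowed memory.

### 4.4 Generalization Analysis

Let $\mathcal R$ be the expected risk and $\hat{\mathcal R}$ the empirical risk on $S-S'$, for a loss with values in $[0,1]$.

**Corollary 1.** Let $\varepsilon$ be the bound of Theorem 2 or Theorem 3 at $\alpha=1$. The generalization gaps $\mathcal R-\hat{\mathcal R}$ of the processed and retrained distributions differ by at most $\sqrt{2\varepsilon}$.

*Proof.* Each risk is the mean of a $[0,1]$-valued function of $\theta$. By Pinsker's inequality, each changes by at most $\sqrt{\varepsilon/2}$. ∎

## 5 An Exactly Solvable Example

Take $p(z|\theta)=\mathcal N(\theta,I)$ with prior $\mathcal N(0,I)$. Delete $m\le N/2$ records whose mean lies at distance $1$ from the mode, and let $\zeta=m/(N+1)$.

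The two posteriors are Gaussian with precisions $N+1$ and $(N+1)(1-\zeta)$. Their means are at distance $\zeta/(1-\zeta)$, while the influence function of Fu et al. moves each draw by $\zeta$ in that direction. Its KL error is therefore exactly
$$\frac d2\big(-\zeta-\log(1-\zeta)\big)+\frac{(N+1)\zeta^4}{2(1-\zeta)}\ \asymp\ \frac{dm^2}{N^2}+\frac{m^4}{N^3}.$$
The first term is the shift floor, and every translation incurs it.

Assumptions 2 and 3 hold here for every $k$, so transport reduces this error by a factor of order $\varrho^{2k}$ or better. For $d=N^{1/2}$ and $m=N^{4/5}$, the translation has error of order $N^{1/5}$, while transport of order $1$ has error $O(N^{-1/5})$. Replay reproduces the retrained chain exactly, because $\nabla U$ is affine.

## 6 Conclusion

Without the retained data, the optimal removal error for potentials with $k+3$ derivatives is of order $m^{2k+4}/N^{2k+3}$ in the ranges of Theorem 4. Editing a draw from a deterministic summary costs a further $\frac{m^2}{N}(d/N)^{k+1}$. Our guarantees need strong convexity or a dominant non-degenerate mode, so they do not cover general Bayesian neural networks. Replay of minibatch samplers also remains to be analyzed.

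## Appendix A: Proofs

The constants $c,C$ may change from line to line and never depend on $d$, $m$, $N$ or $\alpha$. We use two standard inequalities.

- **Poincaré (Brascamp and Lieb, 1976).** If a density is proportional to $e^{-F}$ on a convex set where $\nabla^2F\succeq aI$, then $\mathrm{Var}\,f\le a^{-1}\mathbb E|\nabla f|^2$.
- **Gaussian concentration.** If $f$ is $1$-Lipschitz and $Z$ is a standard Gaussian vector, then $\mathbb P(f(Z)>\mathbb Ef(Z)+t)\le e^{-t^2/2}$.

### A.1 Proof of Theorem 1

Let $\|F\|_{C^j}$ be the supremum on $\mathbb B$ of the norms of the derivatives of $F$ of orders $0,\dots,j$. The product rule, the chain rule and differentiation of a matrix inverse bound these norms with constants independent of $d$. The dimension enters only through $|\mathrm{tr}\,K|\le d\|K\|$.

Give $\mathcal P$ the norm $\|f\|=\max_j\|\nabla^jf(0)\|$. Assumption 2 implies $\nabla u(0)=0$ and $H\succeq2\mu I$. Hence $\|\psi_f\|_{C^{k+3}}\le C\|f\|$. All derivatives of $\hat u$ and $\hat g$ are bounded by $C$ on $2\mathbb B$.

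**Lemma 1.** The operator $\mathcal L$ is invertible, with $\|\mathcal L^{-1}\|\le C$. If $\varrho\le c$, then $\|f_i\|\le C\eta$ and $\|\mathcal E(f_i)\|\le C\eta\varrho^i$ for $0\le i\le k+1$.

*Proof.* Since $\langle H\theta,\psi_f(\theta)\rangle=f(\theta)$, we have $\mathcal L=I+\mathcal N$ with
$$\mathcal Nf=\mathcal T\langle\nabla\hat u-H\theta,\psi_f\rangle .$$
The field $\nabla\hat u-H\theta$ has no terms of degree below two. So $\mathcal N$ raises the lowest degree of a polynomial by at least one, and $\mathcal N^{k+1}=0$. As $\|\mathcal N\|\le C$, the finite series $\mathcal L^{-1}=\sum_{j\le k}(-\mathcal N)^j$ has norm at most $C$.

For $\|f\|\le c$, the derivative of $\mathcal E$ at $f$ in the direction $f'$ is
$$\mathcal T\Big[\big\langle(\nabla\hat u-\eta\nabla\hat g)(\theta+\psi_f),\psi_{f'}\big\rangle-\tfrac1N\mathrm{tr}\big((I+\nabla\psi_f)^{-1}\nabla\psi_{f'}\big)\Big].$$
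It differs from $\mathcal Lf'$ by at most $C(\|f\|+\eta+d/N)\|f'\|$. Integrate along the segment from $f_i$ to $f_{i+1}$, and use $\mathcal L(f_{i+1}-f_i)=-\mathcal E(f_i)$. This gives
$$\|\mathcal E(f_{i+1})\|\le C\big(\|f_i\|+\|f_{i+1}\|+\varrho\big)\|\mathcal E(f_i)\| .$$
We also have $\mathcal E(0)=-\eta\hat g$, $\|f_{i+1}-f_i\|\le C\|\mathcal E(f_i)\|$ and $\eta\le\varrho$. The claims follow by induction over the $k+1$ steps. ∎

*Proof of Theorem 1.* By Lemma 1, $\psi$ and $\chi\psi$ have $C^{k+3}$ norm at most $C\eta$, which we may take below $\frac14$. Thus $\Phi$ is a diffeomorphism. It fixes every point with $|\theta|\ge\frac34$, so it preserves $\Theta$, and $r=-\eta g$ outside $\mathbb B$.

For any small field $w$,
$$u(\theta+w)-u(\theta)=\int_0^1\langle\nabla u(\theta+sw),w\rangle\,ds,\qquad \log\det(I+\nabla w)=\int_0^1\mathrm{tr}\big((I+s\nabla w)^{-1}\nabla w\big)\,ds .$$
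Taking $w=\chi\psi$ and using $d\le N$ gives $\|r\|_{C^2}\le C\eta$.

The same formulas, with $\hat u$ and $w=\psi$, show that $\hat r=r[\psi;\hat u,\hat g]$ satisfies $\|\hat r\|_{C^{k+2}}\le C\eta$. Since $\mathcal T\hat r=\mathcal E(f_{k+1})$, Taylor's theorem and Lemma 1 give
$$|\nabla\hat r(\theta)|\le C\eta\varrho^{k+1}+C\eta|\theta|^{k+1}.$$

Let $e_u=u-\hat u$ and $e_g=g-\hat g$. On $\mathbb B$ we have $|\nabla e_u(x)|\le L|x|^{k+2}$, $\|\nabla^2e_u(x)\|\le L|x|^{k+1}$ and $|\nabla e_g(x)|\le L|x|^{k+1}$. For $|\theta|\le\frac12$,
$$\nabla(r-\hat r)=\nabla e_u(\theta+\psi)-\nabla e_u(\theta)+\nabla\psi^{\top}\nabla e_u(\theta+\psi)-\eta(I+\nabla\psi)^{\top}\nabla e_g(\theta+\psi).$$
The difference of the first two terms, and each remaining term, is at most $C\eta(|\theta|+\eta)^{k+1}$. ∎

### A.2 Proof of Theorem 2

The change of measure below is the shifting argument of Feldman et al. (2018) and Altschuler and Chewi (2023).

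Put $F(y)=y-h\nabla U'(y)$, which is $(1-h\mu N)$-Lipschitz on $\Theta$. Put $e_t=b_t(Y_t)-\nabla U'(Y_t)$, which depends only on $X_0,W_0,\dots,W_{t-1}$. Let $X'_t$ be the retrained chain with the same start and noise. Then
$$\begin{aligned}X_{t+1}&=\Pi\big(F(X_t)-h\nabla G(X_t)+\sqrt{2h}\,W_t\big),\\ Y_{t+1}&=\Pi\big(F(Y_t)-he_t+\sqrt{2h}\,W_t\big),\\ X'_{t+1}&=\Pi\big(F(X'_t)+\sqrt{2h}\,W_t\big).\end{aligned}$$

**The drift error.** Let $R=2Lm/(\mu N)$ and $\bar e=LNR^{k+2}/(k+2)!$. The hypothesis on $m$ gives $R\le\mu/(2L)$, and therefore $\bar e\le Lm/2$.

Suppose $|Y_t-X_t|\le R$. Taylor's theorem gives $|e_t|\le\bar e$. Since $\Pi$ is $1$-Lipschitz,
$$|Y_{t+1}-X_{t+1}|\le(1-h\mu N)R+hLm+h\bar e\le R .$$
This step would also hold with $2\bar e$ in place of $\bar e$. By induction, $|e_t|\le\bar e$ for all $t$. Comparing $Y$ with $X'$ in the same way gives $|Y_t-X'_t|\le\bar e/(\mu N)$.

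**The change of measure.** Let $n=\min\{T,\lceil1/(h\mu N)\rceil\}$, so that $n\le2/(h\mu N)$. Define $\tilde X_0=X_0$ and
$$\tilde X_{t+1}=\Pi\big(F(\tilde X_t)+\sqrt{2h}\,(W_t+v_t)\big).$$
Here $v_t=0$ for $t<T-n$, and
$$\sqrt{2h}\,v_t=-he_t+\frac{F(Y_t)-F(\tilde X_t)}{T-t}\qquad(T-n\le t<T).$$
In the last $n$ steps, $|Y_{t+1}-\tilde X_{t+1}|\le(1-\frac1{T-t})|Y_t-\tilde X_t|$. Hence
$$|Y_t-\tilde X_t|\le\frac{T-t}{n}\,|Y_{T-n}-X'_{T-n}|\le(T-t)\,h\bar e .$$
The second inequality holds because either $n=T$, in which case the difference is zero, or $n\ge1/(h\mu N)$. It follows that $\tilde X_T=Y_T$ and $\sqrt{2h}\,|v_t|\le2h\bar e$. Therefore
$$\sum_t|v_t|^2\le2nh\bar e^2\le\Sigma:=\frac{4\bar e^2}{\mu N}.$$

Define a measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\sum_t\langle v_t,W_t\rangle-\frac12\sum_t|v_t|^2\Big).$$
Each $v_t$ is determined before $W_t$ is drawn. So under $\mathbb Q$ the vectors $W_t+v_t$ are independent standard Gaussians, independent of $X_0$, and $\tilde X_T$ has law $\hat p_{S-S'}$. Under $\mathbb P$ it has the law of $Y_T$.

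Integrating one Gaussian at a time gives $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^\lambda\le e^{\lambda(\lambda-1)\Sigma/2}$ for $\lambda\notin(0,1)$. The choices $\lambda=\alpha$ and $\lambda=1-\alpha$ yield $\mathsf D_\alpha(\mathbb P,\mathbb Q)\le\alpha\Sigma/2$, with $\alpha=1$ following by a limit. Data processing completes the proof. ∎

### A.3 Proof of Theorem 3

By monotonicity in $\alpha$, and after adjusting constants, we may assume $\alpha\ge2$.

The pullback of $p_{S-S'}$ under $\Phi$ is $\tilde p\propto p_Se^{-Nr}$. Since $\Phi$ is a bijection, it suffices to bound $\mathsf D_\alpha(p_S,\tilde p)$. With $\Lambda(t)=\log\mathbb E_{p_S}e^{-tNr}$,
$$D_\alpha(\tilde p\|p_S)=\frac{\Lambda(\alpha)-\alpha\Lambda(1)}{\alpha-1},\qquad D_\alpha(p_S\|\tilde p)=\frac{\Lambda(1-\alpha)+(\alpha-1)\Lambda(1)}{\alpha-1}.$$
Let $\Lambda_2=\sup_{|t|\le\alpha}\Lambda''(t)$. The function $\Lambda_2t^2/2-\Lambda(t)$ is convex on $[-\alpha,\alpha]$ and vanishes at $0$. So both expressions are at most $\alpha\Lambda_2/2$.

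Fix $|t|\le\alpha$, and put $v=u+tr$ and $\pi\propto e^{-Nv}$. Then $\Lambda''(t)=N^2\mathrm{Var}_\pi r$. It remains to prove
$$\mathrm{Var}_\pi r\le C\eta^2\varrho^{2k+2}/N. \tag{3}$$
The tail estimate below also shows that $\Lambda$ is finite on this range.

Let $\mathbb B_0$ be the ball of radius $b=\mu/(2L)\le\frac12$. Let $\nu$ be $\pi$ conditioned on $\mathbb B_0$, and let $\bar r=\mathbb E_\nu r$. Then
$$\mathrm{Var}_\pi r\le\mathrm{Var}_\nu r+\mathbb E_\pi\big[(r-\bar r)^2;\ \theta\notin\mathbb B_0\big].$$

**Inside $\mathbb B_0$.** Here $\nabla^2u\succeq\frac32\mu I$. Since $\alpha\eta\le c$, Theorem 1 gives $\nabla^2v\succeq\mu I$ and $|\nabla v(0)|\le\varrho$. Hence
$$\langle\theta,\nabla v\rangle\ge\frac\mu2|\theta|^2-\frac{\varrho^2}{2\mu}.$$
The field $|\theta|^{2j}\theta e^{-Nv}$ has nonnegative flux out of $\mathbb B_0$. The divergence theorem therefore gives
$$N\,\mathbb E_\nu\big[|\theta|^{2j}\langle\theta,\nabla v\rangle\big]\le(d+2j)\,\mathbb E_\nu|\theta|^{2j}.$$
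Thus $\mathbb E_\nu|\theta|^{2j+2}\le C\varrho^2\,\mathbb E_\nu|\theta|^{2j}$ for $0\le j\le k$, and $\mathbb E_\nu|\theta|^{2k+2}\le C\varrho^{2k+2}$. The Poincaré inequality and Theorem 1 yield
$$\mathrm{Var}_\nu r\le\frac{\mathbb E_\nu|\nabla r|^2}{\mu N}\le\frac{C\eta^2\varrho^{2k+2}}N .$$

**Outside $\mathbb B_0$.** Here $u\ge\mu b|\theta|\ge\mu b^2$. Theorem 1 and Assumption 2 give $|r|+|\bar r|\le C\eta u$, and so $v\ge u/2$. With $a=\mu b/4$,
$$(r-\bar r)^2e^{-Nv}\le C\eta^2e^{-Nu/4}\le C\eta^2e^{-aN|\theta|}.$$
Writing $\omega_d$ for the volume of the unit ball,
$$\int_{|\theta|>b}e^{-aN|\theta|}\,d\theta\le e^{-abN/2}\,\omega_d\,d!\Big(\frac2{aN}\Big)^d\le e^{-abN/2}\,\omega_d\Big(\frac{2d}{aN}\Big)^d .$$
On the ball of radius $\sqrt{d/N}\le b$ we have $Nv\le C(d+\alpha m)$. The normalizing constant of $\pi$ is therefore at least $\omega_d(d/N)^{d/2}e^{-C(d+\alpha m)}$. For small $c$, the outer contribution is at most
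$$C\eta^2\Big(\frac{2\sqrt{d/N}}a\Big)^de^{C(d+\alpha m)-abN/2}\le C\eta^2e^{-abN/4}\le C\eta^2N^{-k-2}.$$
Since $\varrho^2\ge1/N$, this proves (3). ∎

### A.4 Proof of Theorem 4

Constants now depend only on $k,A,\tau$. We work in the coordinates $\xi=\sqrt N\theta$ and write $\gamma_w=\mathcal N(w,I)$. Part (a) uses Assouad's method and part (b) uses Le Cam's.

**The instances.** Let $V$ be smooth, zero near the origin, and such that
$$N^{j/2-1}\|\nabla^jV\|\le\tfrac12\qquad(2\le j\le k+3). \tag{4}$$
Set $U(\theta)=\frac N2|\theta|^2+V(\sqrt N\theta)$, with a standard Gaussian prior. The dataset contains groups of $m$ records, and each record in group $i$ has loss $\theta_i$. The other records share the rest of $U$ equally. Any function $\ell$ is a legitimate loss: it is the negative log-likelihood of observing $0$ from an exponential law with rate $e^{-\ell(\theta)}$.

Our requests take records only from the groups, so $G(\theta)=\langle w,\theta\rangle$ with $|w|\le m$. In the $\xi$ coordinates,
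$$p_S\propto\gamma_0\,e^{-V},\qquad p_{S-S'}\propto\gamma_{w/\sqrt N}\,e^{-V}.$$
By (4), $\frac N2I\preceq\nabla^2U=\nabla^2U'\preceq\frac{3N}2I$ and $u\ge|\theta|^2/4$. Hence Assumptions 1–3 hold with $\mu=\frac14$ and $L=4$. The deleted losses, the mode and the derivatives at the mode do not depend on $V$.

#### Part (a)

Use $n=\lfloor N^\tau/2\rfloor$ groups, and let $x$ be the first $n$ coordinates of $\xi$. Fix an integer $q>(A+k+4)/\tau$. For large $N$ there are at least $N^{A+k+3}$ subsets $J\subseteq\{1,\dots,n\}$ of size $q$.

Request $J$ deletes $\lfloor m/q\rfloor$ records from each group in $J$. It moves the Gaussian centre to $c_J=\sigma\mathbf 1_J$, where $\sigma=\lfloor m/q\rfloor/\sqrt N$. For large $N$ we have $\sigma\ge N^\tau/(2q)\ge8\sqrt n$, and also $\sigma\le\sqrt N$.

For signs $a=(a_J)$ define
$$V_a=\kappa\sum_Ja_J\,(x-c_J)_1\,\chi\Big(\frac{2(x-c_J)}\sigma\Big),\qquad \kappa=c_0\min\big\{1,\ \sigma(\sigma/\sqrt N)^{k+1}\big\}.$$
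The supports of the summands are disjoint and avoid the origin. Thus $|V_a|\le\sigma/2$ and $\|\nabla^jV_a\|\le C\kappa\sigma^{1-j}$, and (4) holds for a small constant $c_0\le1$. Note that $\kappa\ge c_0N^{-(k+1)/2}$.

**The target depends on $a_J$.** On $\{|x-c_J|\le\sigma/4\}$ we have $V_a=\kappa a_J(x-c_J)_1$. By Gaussian concentration, the complement has $\gamma_{c_J}$-probability at most $e^{-\sigma^2/128}$. On that complement, both $e^{-V_a}$ and $e^{-\kappa a_J(x-c_J)_1}$ have integral at most $Ce^{-c\sigma^2}$. For the first, use $|V_a|\le\sigma/2$; for the second, use Cauchy–Schwarz.

So the target is within total variation $Ce^{-c\sigma^2}=o(\kappa)$ of $\gamma_{c_J-\kappa a_Je_1}$. With $\phi_J=\mathrm{sign}\,(x-c_J)_1$ and $Z\sim\mathcal N(0,1)$, we get, uniformly in $a$,
$$a_J\,\mathbb E_{p_{S-S'}}\phi_J=-\mathbb P(|Z|\le\kappa)+o(\kappa)\le-\kappa/3. \tag{5}$$

**The output is almost independent of some $a_J$.** Draw $a$ uniformly. A string of length $l$ has a prefix-free code of length $2l+1$, so the entropy of $M$ is at most $2N^A+1$. Also $\log(dp_S/d\gamma_0)\le2\sup|V_a|\le\sqrt N$, which gives
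$$I(a;\xi)\le\mathbb E_a\,\mathrm{KL}\big(\mathrm{Law}(\xi|a)\,\|\,\gamma_0\big)\le1+\sqrt N .$$
The signs are independent, so
$$\sum_JI(a_J;M,\xi)\le I(a;M,\xi)\le5N^A .$$
Hence some $J$ has $I(a_J;M,\xi)\le5N^{-k-3}$. For that request, data processing and Pinsker's inequality give
$$\big|\mathbb E[a_J\,\phi_J(\text{output})]\big|\le\sqrt{10N^{-k-3}}=o(\kappa).$$
Comparing with (5), the total variation error exceeds $\kappa/8$ for some $a$. Finally, $\kappa^2\ge c\min\{1,m^{2k+4}/N^{2k+3}\}$. ∎

#### Part (b)

If $m^2>dN$, then $m\ge N^{1/2+\tau/2}$ and $\varrho^2\le2\eta^2$. Part (a), with $\tau/2$ in place of $\tau$, and Pinsker's inequality then give the claim.

Assume from now on that $s:=m/\sqrt N\le\sqrt d$, so that $\varrho^2\le2d/N$. Use one group and delete all of it. Write $\xi=(x,y)\in\mathbb R\times\mathbb R^n$, with $n=d-1$. Fix an odd integer $q>A/\tau$ and let $R=\binom nq$. Then $R/N^A\to\infty$.

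The following lemma uses the classical Kahane–Salem–Zygmund construction with random signs.

**Lemma 2.** For large $n$, at least half of the vectors $a\in\{\pm1\}^R$ admit smooth odd functions $\Psi_a:\mathbb R^n\to\mathbb R$, zero near the origin, with two properties:

1. $\|\nabla^j\Psi_a\|\le Cn^{(1-j)/2}$ for $0\le j\le k+3$.
2. If $a$ and $a'$ differ in more than $R/4$ places, then $\mathbb E(\Psi_a(y)-\Psi_{a'}(y))^2\ge c$ for standard Gaussian $y$.

*Proof.* Let
$$K_a[v_1,\dots,v_q]=\sum_{i_1<\dots<i_q}a_{i_1\cdots i_q}\,v_{1,i_1}\cdots v_{q,i_q}.$$
For fixed unit vectors and uniform signs, Hoeffding's inequality gives $\mathbb P(|K_a[v_1,\dots,v_q]|>t)\le2e^{-t^2/2}$. The sphere has a $\frac1{2q}$-net of size at most $(1+4q)^n$, and $\|K_a\|$ is at most twice the maximum over $q$-tuples from this net. A union bound shows that $\|K_a\|\le C\sqrt n$ for at least half of all $a$.

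Take a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[\frac12,\frac32]$ and supported in $[\frac14,2]$. Set
$$\Psi_a(y)=\zeta(|y|^2/n)\,n^{-q/2}K_a[y,\dots,y].$$
Property 1 follows by rescaling. By sign symmetry, distinct multilinear monomials are orthogonal under any radial weight. If $a,a'$ differ in $l$ places, then
$$\mathbb E(\Psi_a-\Psi_{a'})^2=4l\,n^{-q}\,\mathbb E\big[\zeta(|y|^2/n)^2y_1^2\cdots y_q^2\big].$$
By the Chebyshev and Cauchy–Schwarz inequalities, the last expectation is at least $1-3^{q/2}\sqrt{8/n}\ge\frac12$. Since $R\ge cn^q$, property 2 follows. ∎

Define
$$V_a(x,y)=\kappa\,\lambda(x)\Psi_a(y),\qquad \lambda(x)=\sqrt d\,\tanh\frac{x+1}{\sqrt d},\qquad \kappa=c_0\min\Big\{(d/N)^{\frac{k+1}2},\frac1{1+s}\Big\}.$$
Then $\|\nabla^jV_a\|\le C\kappa d^{1-j/2}$, so (4) holds for small $c_0$.

The summary takes at most $2^{N^A+1}$ values. A Hamming ball of radius $R/4$ has at most $2^Re^{-R/8}$ points. So two vectors $a,a'$ from Lemma 2 have the same summary and differ in more than $R/4$ places. The algorithm applies the same Markov kernel to the draw on both datasets. We show that deletion moves the two posteriors further apart, which a common kernel cannot do.

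For $0\le\sigma\le s$ and $0\le t\le1$, let
$$\nu_{\sigma,t}\propto\gamma_{\sigma e_1}\,e^{-(1-t)V_a-tV_{a'}},\qquad \Delta=V_{a'}-V_a .$$
The second derivative in $t$ of the logarithm of the normalizing constant is $\mathrm{Var}_{\nu_{\sigma,t}}\Delta$. Therefore
$$\beta(\sigma):=-\log\int\sqrt{\nu_{\sigma,0}\,\nu_{\sigma,1}}=\frac12\int_0^1\min\{t,1-t\}\,\mathrm{Var}_{\nu_{\sigma,t}}\Delta\;dt. \tag{6}$$

**Lemma 3.** For small $c_0$,
$$\beta(s)\le C\kappa^2(1+s)^2\le1\qquad\text{and}\qquad\beta(s)-\beta(0)\ge c\kappa^2s(1+s).$$

*Proof.* Put $\epsilon=\kappa(1+\sigma)\le c_0$. We have $|\lambda(x)|\le|x+1|$, and $\Psi_a$ is centred and $C$-Lipschitz. Gaussian concentration therefore gives $\mathbb E\,e^{|V_a|/(C\epsilon)}\le2$ under $\gamma_{\sigma e_1}$, and likewise for $a'$.

It follows that the density of $\nu_{\sigma,t}$ relative to $\gamma_{\sigma e_1}$ is $1+O(\epsilon)$ in $L^2(\gamma_{\sigma e_1})$. So the expectations of any $F$ under these two laws differ by at most $C\epsilon\|F\|_{L^2(\gamma_{\sigma e_1})}$.

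Apply this to products of $\Delta$ and $x-\sigma$. Under $\gamma_{\sigma e_1}$ both are centred, and their $L^j$ norms for fixed $j$ are $O(\epsilon)$ and $O(1)$ respectively. Write $\Gamma=\mathbb E(\Psi_a-\Psi_{a'})^2\in[c,C]$ and $w(\sigma)=\mathbb E\lambda(\sigma+Z)^2$. With $\nu=\nu_{\sigma,t}$ we obtain
$$\mathrm{Var}_\nu\Delta=\kappa^2\Gamma\,w(\sigma)+O(\epsilon^3), \tag{7}$$
$$\partial_\sigma\mathrm{Var}_\nu\Delta=\mathbb E_\nu\big[(x-\mathbb E_\nu x)(\Delta-\mathbb E_\nu\Delta)^2\big]=\kappa^2\Gamma\,w'(\sigma)+O(\epsilon^3). \tag{8}$$
The upper bound on $\beta(s)$ follows from (6), (7) and $w(s)\le1+(1+s)^2$.

Use (7) when $s\ge1$, and integrate (8) when $s<1$. In both cases (6) gives
$$\beta(s)-\beta(0)=\tfrac18\kappa^2\Gamma\big(w(s)-w(0)\big)+O\big(\kappa^3s(1+s)^2\big). \tag{9}$$

It remains to bound $w'$ from below. Let $f(v)=d\tanh^2(v/\sqrt d)$. Its derivative is odd, nonnegative for $v\ge0$, and at least $cv$ on $[0,3\sqrt d]$. Let $b=1+\sigma\in[1,2\sqrt d]$, and let $\varphi$ be the standard normal density. Then
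$$w'(\sigma)=\int_0^\infty f'(v)\big(\varphi(v-b)-\varphi(v+b)\big)\,dv\ge cb\,\big(\varphi(1)-\varphi(2)\big),$$
because the integrand is nonnegative and we may keep only $v\in[b,b+1]$.

Thus $w(s)-w(0)\ge cs(1+s)$. Since $\kappa(1+s)\le c_0$, the error in (9) is at most half the main term when $c_0$ is small. ∎

To finish, let $\mathsf H(P,Q)=(1-\int\sqrt{PQ})^{1/2}$ be the Hellinger distance. It is a metric, it does not increase under Markov kernels, and $\mathrm{KL}\ge2\mathsf H^2$.

The two original posteriors are at distance $\mathsf H_0=(1-e^{-\beta(0)})^{1/2}$, and the two targets are at distance $\mathsf H_s=(1-e^{-\beta(s)})^{1/2}$. By Lemma 3,
$$\mathsf H_s-\mathsf H_0=\frac{e^{-\beta(0)}-e^{-\beta(s)}}{\mathsf H_s+\mathsf H_0}\ge\frac{\beta(s)-\beta(0)}{2e\sqrt{\beta(s)}}\ge c\kappa s .$$
The two output laws are at distance at most $\mathsf H_0$. By the triangle inequality, one of them is at distance at least $c\kappa s/2$ from its target. Its KL error is therefore at least
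$$c\kappa^2s^2\ge c\min\Big\{1,\frac{m^2}N\Big(\frac dN\Big)^{k+1}\Big\}.$$
Since $\varrho^2\le2d/N$, this proves (b). ∎
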